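# ITERATIVE METHODS FOR SADDLE POINT PROBLEMS WITH REAL SPECTRUM: A CONVERSE TO THE SYMMETRIZATION APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several block iterations for saddle point problems have a real spectrum because they are symmetric in an explicit scalar product. We prove a converse for every method composed of a fixed finite number of applications of the matrix blocks and of linear preconditioners. Suppose that the spectrum is real for all problems, of all sizes, that satisfy given strict spectral inequalities. Then, apart from finitely many fixed eigenvalues, the method is a triangular combination of symmetric ones. The scalar products are given by formulas in the same building blocks, independent of the problem and its size. If the method is irreducible, one scalar product suffices, and for a positive spectrum the conjugate gradient method applies. Without irreducibility, for bounded data, positive eigenvalue bounds still imply the Chebyshev convergence rate in norm, up to a polynomial factor that is independent of the dimension.

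## 1. Introduction

Our starting point is the saddle point system

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^*\\B&0\end{pmatrix},\tag{1.1}$$

with a positive definite $n\times n$ matrix $A$ and an $m\times n$ matrix $B$ of rank $m$. A segregated method for (1.1) combines multiplications by $A,B,B^*$ with two approximate solvers: $\hat A^{-1}$ for $A$, and $\hat C^{-1}$ for a Schur complement.

The resulting matrices are in general not symmetric. Bramble and Pasciak [3] discovered that the inexact Uzawa algorithm is nevertheless symmetric in a computable scalar product if $\hat A<A$. Zulehner [17] treated this algorithm and the method of Bank, Welfert and Yserentant [1] by a common transformation to symmetric form. He found further cases with a real spectrum and pointed to their value for acceleration. More constructions are due to Benzi and Simoncini [2], Liesen and Parlett [10], and Stoll and Wathen [14]; see also the recent study [7].

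Each of these works treats particular families of methods and exhibits a scalar product. This leaves open whether symmetrization is the only mechanism that produces a real spectrum, and whether a real spectrum is by itself sufficient for acceleration. For a single matrix it is not: eigenvalues do not control Krylov methods [6]. Moreover, the scalar product required by the theorem of Faber and Manteuffel [4], when it exists, is in general known only through the eigenvectors.

We show that the situation is different for a method, that is, for one formula applied to problems of all sizes. Let $M$ be a block matrix whose entries are polynomials in the building blocks. Assume that its spectrum is real on a class of problems that is open, closed under direct sums, and satisfies a mild connectedness condition. The classes given by the usual strict spectral inequalities have these properties. Then we have:

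1. After a fixed polynomial in $M$ has removed finitely many exceptional eigenvalues, there is a chain of invariant subspaces of fixed length on whose quotients $M$ is symmetric. The scalar products are polynomials in the building blocks. They need $\hat A^{-1}$ and $\hat C^{-1}$, but not $\hat A$ or $\hat C$ (Theorem 4.1).
2. For bounded data, the resolvent is bounded by fixed powers of the reciprocal distance to the spectrum, uniformly in the dimension. Eigenvalue bounds therefore imply convergence bounds in norm (Theorem 5.1).
3. If $M$ is irreducible and its spectrum is positive, the conjugate gradient method applies with its usual rate (Theorem 5.2).

The number of blocks is arbitrary. Variable preconditioners and exact inverses of composite matrices, such as $(B\hat A^{-1}B^*)^{-1}$, are not covered.

The proof rests on the following observation. Two admissible problems can be placed side by side and weakly coupled through a third, and the spectrum has to stay real. This forces a Hermitian structure, at first indefinite. It also prevents eigenvalues of opposite sign characteristic from meeting, even if they belong to different problems. Hence a single algebraic factor corrects all signs at once.

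The instability of such collisions is a classical idea of Krein, Gelfand and Lidskii; see [5]. Linearization, decomposition into simple pencils and compression to bounded size are standard in the theory of noncommutative polynomials [8, 9]. The closest result known to us is Volčič's triangular form for stable linear pencils [15], where invertibility is assumed on a whole matricial half-plane. We also recall a theorem of Shamovich and Volčič that isospectral noncommutative polynomials are intertwined by a polynomial. An intertwiner of $M$ and $M^*$ need not be definite, however, and definiteness on a prescribed class is the main issue here.

Section 2 defines the methods and reduces them to simple factors. Section 3 symmetrizes these factors. The structure theorem and the convergence results follow in Sections 4 and 5, and Section 6 contains examples.

## 2. Block iterative methods

### 2.1. Building blocks and admissible classes

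We fix a finite set of *types* $i$ with an involution $i\mapsto i^*$. We also fix a finite set of *letters* $a:i\to j$ with an involution $a\mapsto a^*:j^*\to i^*$. For (1.1) the types are $u,p$ (unknowns) and $u^*,p^*$ (residuals). The letters are

$$A:u\to u^*,\quad \hat A^{-1}:u^*\to u,\quad \hat C^{-1}:p^*\to p,\quad B:u\to p^*,\quad B^*:p\to u^*,$$

and the first three are their own adjoints. Types with $i=i^*$ are allowed. They cover, for example, methods that use both $A$ and $A^{-1}$, after the normalization $A=I$.

A *family* $Y$ assigns a complex $n_j\times n_i'$ matrix $Y_a$ to each letter $a:i\to j$, where $n_i=n_{i^*}\ge0$ and $n'_i=n'_{i^*}\ge0$. We put $(Y^*)_a=(Y_{a^*})^*$. A *datum* is a square family ($n=n'$) with $X^*=X$. We use two elementary facts repeatedly:

- A polynomial in a square family that vanishes on a nonempty open set of data vanishes identically.
- A polynomial identity in $(Y,Y')$ that holds for $Y'=Y^*$ holds for all $Y'$ (polarization).

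A *word* is a composable sequence of letters, with one empty word for each type. A *block polynomial* is a block matrix whose rows and columns carry types, and whose entries are linear combinations of words leading from the column type to the row type. It is a *method* if rows and columns carry the same types. It is a *form* $D$ if the row types are the duals of the column types and $D=D^*$. Thus $y^*D(X)x$ is evaluated by a fixed number of applications of the building blocks.

A set $\mathcal A$ of data is an *admissible class* if:

- **(A1)** It is open in each dimension and contains a datum with all $n_i>0$.
- **(A2)** It is closed under direct sums.
- **(A3)** It contains finitely many *basic data* such that each member is joined, by a path in $\mathcal A$, to a direct sum of copies of them.

For (1.1) the main examples consist of all data with $\hat A,\hat C>0$ and

$$\alpha_1\hat A<A<\alpha_2\hat A,\qquad \gamma_1\hat C<BA^{-1}B^*<\gamma_2\hat C,\tag{2.1}$$

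or

$$\alpha_1\hat A<A<\alpha_2\hat A,\qquad \beta_1\hat C<B\hat A^{-1}B^*<\beta_2\hat C,\tag{2.2}$$

where $0<\alpha_1<\alpha_2$, and likewise for the other constants. Conditions (A1) and (A2) are clear.

For (A3), change bases continuously so that $\hat C=I$, and so that $A=I$ in (2.1) or $\hat A=I$ in (2.2). The remaining Hermitian block and the singular values of $B$ are then confined to intervals, independently of each other. We may therefore deform this block to a fixed multiple of $I$, and $B$ to a fixed multiple of $(I,0)$. Two basic data suffice, with $(n,m)=(1,1)$ and $(1,0)$.

*Remark 2.1.* For (2.1) and (2.2) it is enough to assume a real spectrum for real matrices. Indeed, the real form of a complex datum $X$ satisfies the same inequalities and is unitarily equivalent to $X\oplus\bar X$.

### 2.2. A linear representation

A *representation* $T$ over a field consists of finite-dimensional spaces $T_i$ and maps $T_a:T_i\to T_j$ for $a:i\to j$. For a word $w$ let $T_w$ be the corresponding product. We write

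$$T(Y)=\sum_aT_a\otimes Y_a .$$

For a datum, $T(X)$ acts on $\bigoplus_iT_i\otimes\mathbb C^{n_i}$. Tensor factors equal to the identity are suppressed. We call $T$ *simple* if it has no proper nonzero subrepresentation, and *trivial* if all $T_a$ vanish.

Let $M$ be a method. Collect in a block vector $z$ the blocks of $x$ and all intermediate vectors that arise when the words in $Mx$ are applied letter by letter. Let $N_M$ be the number of these vectors. Then

$$z=T^0(X)z+bx,\qquad Mx=cz,$$

where $T^0(X)$ is strictly block triangular and $b,c$ are constant and preserve types. Hence $W=(I-T^0(X))^{-1}$ is a block polynomial and $M=cWb$. For $\Lambda=W^{-1}-bc/\lambda$ we have

$$\det\Lambda=\det(I-M/\lambda),\qquad \Lambda^{-1}=W+Wb(\lambda-M)^{-1}cW,\qquad c\Lambda^{-1}b=\lambda^2(\lambda-M)^{-1}-\lambda .\tag{2.3}$$

Now $(I-bc/\lambda)^{-1}T^0$ is a representation over $\mathbb F=\mathbb C(\lambda)$. A composition series gives a type-preserving change of basis $\Theta(\lambda)$ such that

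$$\mathcal L=\Theta^{-1}(I-bc/\lambda)^{-1}\Lambda\,\Theta$$

is block lower triangular. Its diagonal blocks are

$$L_j(\lambda,X)=I-T^j(\lambda)(X),\qquad j=1,\dots,h,$$

with $T^j$ simple over $\mathbb F$. We call them the *factors* of $M$, and put $G_j=L_j^{-1}$.

Let $E\subset\mathbb C$ be a finite set, closed under conjugation, that contains $0$, the eigenvalues of $bc$ and the poles of $\Theta^{\pm1}$. It will be enlarged finitely many times, always independently of $X$. From (2.3) we obtain:

- **(F1)** $\det L_j(\cdot,X)\not\equiv0$, and its zeros outside $E$ are eigenvalues of $M(X)$.
- **(F2)** The Laurent coefficients of $G_j$ at infinity are fixed block polynomials, and the order of the pole there is bounded independently of $X$.

## 3. Symmetrization of the factors

Throughout this section $\mathcal A$ is admissible and

$$\sigma(M(X))\subset\mathbb R\cup E\qquad\text{for all }X\in\mathcal A.\tag{3.1}$$

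We fix a nontrivial factor and omit its index. For a rational or analytic matrix function let $F^\sharp(\lambda)=F(\bar\lambda)^*$.

Besides the density theorem and Burnside's theorem, we use three classical results.

- **Rellich** [13]. If a monic polynomial has coefficients analytic in $t$ and only real roots for real $t$, then its roots can be chosen analytic near $t=0$.
- **Tsen** (see [12]). A finite-dimensional division algebra over $\mathbb C(\lambda)$ is commutative.
- **Witt** [16]. Let signs be assigned to finitely many disjoint semialgebraic open arcs of an irreducible real plane curve. Then some real polynomial has these signs on the arcs, except at finitely many points.

### 3.1. Coupling of problems

For $X,Z\in\mathcal A$ and a rectangular family $Y$, the datum

$$X_t=\begin{pmatrix}X&tY\\tY^*&Z\end{pmatrix}$$

belongs to $\mathcal A$ for small real $t$. For any representation, with $L=I-T(\cdot)$ and $G=L^{-1}$,

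$$\det L(X_t)=\det L(Z)\,\det\bigl(L(X)-t^2Q\bigr),\qquad Q=T(Y)G(Z)T(Y^*).\tag{3.2}$$

The matrices $T(Y)G(Z)T(Y')$ are called *couplings*. We write $G(Z)_{\alpha\beta}$ for the block of $G(Z)$ belonging to coordinates $\alpha,\beta$ of the spaces of $Z$. It is a map between two of the spaces $T_i$.

**Lemma 3.1.** *Let $T$ be a representation over $\mathbb C$ or $\mathbb F$. The matrices $T_aG(Z)_{\alpha\beta}T_{a'}$, where $Z\in\mathcal A$ and $L(Z)$ is invertible, span the same space as the $T_w$ with $w$ of length at least two.*

*Proof.* One inclusion holds because $G(Z)$ is a polynomial in $T(Z)$. For the other, let a linear functional vanish on all $T_aG(Z)_{\alpha\beta}T_{a'}$. These expressions are rational in $Z$, with denominator equal to $1$ at $Z=0$. By (A1) and (A2), the functional therefore vanishes on them for all square families $Z$ with $L(Z)$ invertible, in arbitrarily large dimensions.

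Given $w=a_r\cdots a_1$, choose distinct coordinate vectors $e_0,\dots,e_r$ of the appropriate types. Let $Z_{a_l}$ map $e_{l-1}$ to $e_l$, with all other entries zero. Then $T(Z)$ is nilpotent and $G(Z)_{r0}=T_w$. □

Let $T$ be simple and nontrivial. The algebra $\mathfrak A$ spanned by all $T_w$ is simple. The nonempty words span a nonzero ideal, so this ideal and its square equal $\mathfrak A$. Hence the space in Lemma 3.1 is $\mathfrak A$.

Choosing $Y,Y'$ with one nonzero entry each, we obtain over $\mathbb C$:

- **(S1)** The couplings of a nontrivial simple representation span all matrices of the size of $L(X)$. By (A2), one $Z$, independent of $X$, suffices.
- **(S2)** For two such representations that are not isomorphic, the pairs of couplings formed with the same $Y,Y',Z$ span all pairs of matrices.

**Lemma 3.2.** *The orders of the finite poles of $G(\cdot,X)$ are bounded independently of $X\in\mathcal A$.*

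*Proof.* Clear the denominator of $\det L(\lambda,X_t)$. By (F1) and (3.1), its zeros near a real point are real, and its zeros near a nonreal point do not move. By Weierstrass preparation and Rellich's theorem, the zeros are analytic in $t$. Hence the coefficient of $t^2$ in $\log\det L(\lambda,X_t)$ has poles of order at most two.

By (3.2) this coefficient is $-\operatorname{tr}G(X)Q$. Polarization gives the same bound for all functions

$$\operatorname{tr}\bigl[G(X)_{\gamma\delta}\,T_aG(Z)_{\alpha\beta}T_{a'}\bigr].$$

Choose a basis of $\mathfrak A$ among the matrices $T_aG(Z)_{\alpha\beta}T_{a'}$. The trace form on $\mathfrak A$ is nondegenerate. So these functions are the coordinates of $G(X)_{\gamma\delta}\in\mathfrak A$ in the dual basis, which does not depend on $X$. □

### 3.2. Branches and splitting of zeros

By Tsen's theorem, $\operatorname{End}T$ is a field $\mathbb F(\tau)$. Let $d$ be its degree over $\mathbb F$, and let $r$ be the dimension of $\bigoplus T_i$ over it. By the density theorem, $\mathfrak A$ is the centralizer of $\tau$ and has dimension $dr^2$.

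Enlarge $E$ so that, for $\lambda\notin E$, the matrix $\tau(\lambda)$ is diagonalizable with $d$ eigenvalues of multiplicity $r$, and the $T_w(\lambda)$ of length at least two still span a space of dimension $dr^2$. This space is then the centralizer of $\tau(\lambda)$. Therefore the eigenspaces of $\tau(\lambda)$ are nontrivial, simple, pairwise nonisomorphic subrepresentations of $T(\lambda)$.

Locally in $\lambda$ these eigenspaces have analytic frames. We call the resulting analytic families $S(\lambda)$ the *branches*, and write $L_S,G_S$ accordingly. A *zero of $X$ on $S$* is a zero $\lambda\notin E$ of $\det L_S(\cdot,X)$. All such zeros are real. A zero is *regular* if it is simple and, as a function of the datum, has a nonzero differential.

Suppose that a zero $\lambda_1$ of $X$ has multiplicity $\ell$, is not a zero of $Z$, and remains a single zero of $X_t$ for all small real $t$. By (3.2) it moves to $\lambda_1+\omega t^2+O(t^4)$, with $\omega$ real. Comparing the coefficients of $t^2$ and $t^4$ in $\log\det(I-t^2G_SQ)$ gives

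$$\operatorname{tr}G_SQ=\frac{\ell\omega}{\lambda-\lambda_1}+O(1),\qquad \operatorname{tr}\bigl[(G_SQ)^2\bigr]=\frac{\ell\omega^2}{(\lambda-\lambda_1)^2}+O\Bigl(\frac1{\lambda-\lambda_1}\Bigr),\tag{3.3}$$

where $G_S=G_S(\lambda,X)$ and $Q$ is formed with $S$.

**Lemma 3.3.** *Let $\lambda_0$ be a zero of $X\in\mathcal A$ on a branch $S$. Then there is $Z\in\mathcal A$, without a zero at $\lambda_0$ on $S$, such that $X\oplus Z$ is a limit of admissible data whose zeros on $S$ near $\lambda_0$ are all regular.*

*Proof.* Choose $Z_0$ as in (S1) for $S(\lambda_0)$. It has the same property for all $\lambda$ in a small disc about $\lambda_0$. Let $X'\in\mathcal A$ have a zero $\lambda_1$ of multiplicity $\ell$ in this disc. Suppose that no small perturbation of $X'\oplus Z_0\oplus Z_0$ splits it. We show that $\ell=1$.

The relations (3.3) hold for all $Y$. By the first of them, polarization and (S1), $G_S(\cdot,X')$ has a simple pole at $\lambda_1$, with some residue $R\ne0$. The two relations together then give

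$$\ell\operatorname{tr}\bigl[(RQ)^2\bigr]=(\operatorname{tr}RQ)^2$$

for all couplings $Q$ at $\lambda_1$ through $Z_0\oplus Z_0$. These include all sums of two members of a spanning set. So this quadratic identity holds for every matrix $Q$. A matrix of rank one with $\operatorname{tr}RQ=1$ yields $\ell=1$.

Thus each multiple zero can be split by adding two copies of $Z_0$ and making an arbitrarily small perturbation. The number of steps needed is less than the multiplicity of $\lambda_0$. Hence, with a fixed number of copies of $Z_0$ as $Z$, we can approximate $X\oplus Z$ by data with simple zeros near $\lambda_0$.

Each simple zero is an analytic function of the datum. It is not constant, since otherwise $\det L_S(\lambda_1,\cdot)$ would vanish identically, whereas it equals $1$ at the zero family. A further small perturbation makes all these zeros regular. □

### 3.3. The Hermitian structure

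We call the factor *active* if some $X\in\mathcal A$ has a zero outside $E$. Trivial factors are inactive. By Lemma 3.3, the zeros of an active factor fill an interval, so activity is not affected by enlarging $E$.

Define the dual representation by $T^\dagger_i=T_{i^*}$ and $T^\dagger_a=(T_{a^*})^\sharp$. Then $T(Y)^\sharp=T^\dagger(Y^*)$.

**Lemma 3.4.** *For an active factor we have:*

1. *There is an isomorphism $P=P^\sharp:T\to T^\dagger$ over $\mathbb F$. In particular, $H=PL$ satisfies $H=H^\sharp$.*
2. *One can choose $\tau$ with $P\tau=\tau^\sharp P$. After enlarging $E$, zeros occur only on branches that belong to real eigenvalues of $\tau$.*

*Proof.* Let $\lambda_1$ be a simple zero on $S$, and let $R$ be the residue of $G_S$. By (3.3), $\operatorname{tr}RQ=\omega$ is real. Hence, at $\lambda_1$,

$$\operatorname{tr}\bigl[R\,S(Y)G_S(Z)S(Y')\bigr]=\operatorname{tr}\bigl[R^*S^\dagger(Y)G_{S^\dagger}(Z)S^\dagger(Y')\bigr]$$

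for $Y'=Y^*$, and so for all $Y'$. Since $R\neq0$, property (S2) shows that

$$S(\lambda_1)\cong S(\lambda_1)^\dagger.\tag{3.4}$$

Consequently the linear equations for a homomorphism $T(\lambda)\to T^\dagger(\lambda)$ have a nonzero solution for all $\lambda$ in a real interval. They therefore have a nonzero solution $P$ over $\mathbb F$. Both $P+P^\sharp$ and $\mathrm i(P-P^\sharp)$ are solutions, and one of them is nonzero. It is invertible because $T$ and $T^\dagger$ are simple. This proves statement 1.

The map $\kappa\mapsto P^{-1}\kappa^\sharp P$ is an involution of the field $\operatorname{End}T$. Let $\tau$ be a primitive element of its fixed field over $\mathbb R(\lambda)$. It also generates $\operatorname{End}T$ over $\mathbb F$. Enlarge $E$ for this $\tau$ as in Subsection 3.2, and add the poles of $P^{\pm1}$.

Let $\tau$ act as $\mu$ on $S(\lambda_1)$. The summands of $T^\dagger(\lambda_1)$ are pairwise nonisomorphic. So (3.4) forces $P$ to map $S$ to the summand $S^\dagger$, on which $\tau^*$ acts as $\bar\mu$. Thus $\mu=\bar\mu$. Lemma 3.3 extends this conclusion to multiple zeros. □

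The minimal polynomial of $\tau$ has coefficients in $\mathbb R(\lambda)$. It defines an irreducible real curve $\Gamma$ in the $(\lambda,\mu)$-plane, and we regard zeros as real points of $\Gamma$.

A branch with real $\mu$ is $P$-orthogonal to all other branches. If $F$ is its frame, then $P_S=F^\sharp PF$ is invertible and $H_S=P_SL_S$ is Hermitian for real $\lambda$. The branch contributes $FH_S^{-1}F^\sharp$ to $H^{-1}$.

At a simple zero with null vector $v$, the residue of $H_S^{-1}$ is $vv^*/(v^*H_S'v)$, where the prime denotes $\partial/\partial\lambda$. The *sign* of the zero is the sign of $v^*H_S'v$.

### 3.4. Correction of the signs

Let $\Sigma_\pm\subset\Gamma$ be the set of points that are regular zeros of sign $\pm$ for at least one $X\in\mathcal A$. By regularity, these sets are open in the real part of $\Gamma$.

Add to $E$ the eigenvalues of $M$ at the basic data of (A3). Over $\mathbb R\setminus E$, the real part of $\Gamma$ consists of finitely many arcs, each parametrized by $\lambda$.

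**Lemma 3.5.** *The sets $\Sigma_+$ and $\Sigma_-$ are disjoint. On each arc their convex hulls are disjoint as well.*

*Proof.* Suppose that $X^1$ and $X^2$ have regular zeros at the same point $(\lambda_0,\mu_0)$, with null vectors normalized by $v_1^*H_S'v_1=1$ and $v_2^*H_S'v_2=-1$. Put $X=X^1\oplus X^2$. By (S1) and polarization, there are $Y,Z$ such that $Q=S(Y)G_S(Z)S(Y^*)$ satisfies

$$q=v_1^*P_SQv_2\ne0\qquad\text{at }\lambda_0 .$$

In $X_t$ replace $X$ by $X+t^2\Delta$, where $\Delta=\Delta^1\oplus\Delta^2$ is a datum. The zeros near $\lambda_0$ are then those of

$$\det\bigl[H_S(\lambda,X)-t^2P_S(S(\Delta)+Q)\bigr].$$

The matrix $P_S(S(\Delta)+Q)$ is Hermitian at $\lambda_0$. By regularity we can choose $\Delta^1,\Delta^2$ so that its quadratic form vanishes at $v_1$ and at $v_2$.

Set $\lambda=\lambda_0+t^2\omega$ and divide the determinant by $t^4$. As $t\to0$, it converges locally uniformly to a nonzero multiple of

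$$\det\begin{pmatrix}\omega&-q\\-\bar q&-\omega\end{pmatrix}=-(\omega^2+|q|^2).$$

By Hurwitz's theorem there are nonreal zeros near $\lambda_0$. This contradicts (3.1) and proves the first statement.

Now fix an arc. For $X\in\mathcal A$ and $\lambda$ on this arc, let $\ell$ be the multiplicity of $\lambda$ as a zero. Let $\iota$ be the number of negative eigenvalues of $H_S$ just to the left of $\lambda$, minus that number just to the right. Put

$$n_+(X,\lambda)=(\ell+\iota)/2 .$$

At a simple zero, $n_+$ equals $1$ or $0$ according as the sign is positive or negative.

All zeros are real, and the numbers $\iota$ telescope. Hence the sum of $n_+$ over a small neighbourhood of $\lambda$ is unchanged by small perturbations of $X$. It is also unchanged by adding a summand without a zero there. By Lemma 3.3, $n_+(X,\lambda)$ counts the positive zeros into which $\lambda$ splits. In particular $n_+\ge0$, and $n_+=0$ on the open set $\Sigma_-$.

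Let $\xi\le\xi'$ belong to $\Sigma_-$. Then $\sum_{\xi\le\lambda\le\xi'}n_+(X,\lambda)$ is locally constant on $\mathcal A$. It vanishes at direct sums of basic data, and so everywhere by (A3). Thus $[\xi,\xi']$ does not meet $\Sigma_+$. The same holds with the signs exchanged, which proves the second statement. □

**Lemma 3.6.** *For an active factor one can choose $P$ and $E$ so that, for every $X\in\mathcal A$, all poles of $H(\cdot,X)^{-1}$ in $\mathbb C\setminus E$ are real and simple, with positive semidefinite residues.*

*Proof.* By Lemma 3.5 and Witt's theorem, there is a real polynomial $s(\lambda,\mu)$ that is positive on $\Sigma_+$ and negative on $\Sigma_-$, with finitely many exceptions. Replace $P$ by $P\,s(\lambda,\tau)$, which is again a Hermitian isomorphism. Add to $E$ the $\lambda$-coordinates of the exceptions and of the zeros of $s$ on $\Gamma$. Each $H_S$ is multiplied by $s(\lambda,\mu(\lambda))$, so all regular zeros are now positive.

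Let $\lambda_0$ be any zero of $X$ on $S$, and approximate $X\oplus Z$ as in Lemma 3.3. By Cauchy's formula, the coefficient of $(\lambda-\lambda_0)^{-l-1}$ in $H_S(\lambda,X\oplus Z)^{-1}$ is, for $l\ge0$, a limit of sums

$$\sum_i(\lambda_i-\lambda_0)^lR_i,\qquad R_i\ge0,\quad\lambda_i\to\lambda_0 .$$

For $l=0$ the limit is positive semidefinite, and its existence shows that the $R_i$ are bounded. Hence the limit is zero for $l\ge1$. Restriction to the summand $X$ and summation over the branches complete the proof. □

## 4. The structure of methods with real spectrum

We call $M$ *irreducible* if, for dimensions with $\min_in_i$ arbitrarily large, the polynomial $\det(\lambda-M(X))$ has at most one irreducible factor that involves $X$. Here $X$ is a general square family, and factors are taken over $\mathbb C$ and counted with multiplicity.

**Theorem 4.1.** *Let $M$ be a method and $\mathcal A$ an admissible class. Then the following statements are equivalent:*

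1. *There is a finite set outside which all eigenvalues of $M(X)$ are real, for all $X\in\mathcal A$.*
2. *There are a real polynomial $e\neq0$ and forms $D_1,\dots,D_k$ with the following properties for every $X\in\mathcal A$. The sets*
$$\mathcal V_0=\operatorname{range}e(M),\qquad \mathcal V_j=\{x\in\mathcal V_{j-1}:x^*D_jx=0\}$$
*are invariant subspaces of $M=M(X)$, with $\mathcal V_k=\{0\}$, and*
$$x^*D_jx\ge0,\qquad y^*D_jMx=(My)^*D_jx\qquad\text{for }x,y\in\mathcal V_{j-1}.$$

*If $M$ is irreducible, statement 1 implies statement 2 with $k\le1$.*

*Proof.* Assume statement 2, and let $Mx=\lambda x$ with $x\neq0$ and $e(\lambda)\ne0$. Then $x\in\mathcal V_{j-1}\setminus\mathcal V_j$ for some $j$, and symmetry gives $\lambda=\bar\lambda$.

Assume statement 1. Choose $E$ so that (3.1) holds and Lemma 3.6 applies to all active factors. By Lemma 3.2, the triangular form of $\mathcal L$ and (2.3), the orders of the poles of $(\lambda-M)^{-1}$ are bounded on $\mathcal A$.

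Let $e$ be a real polynomial with zero set $E$. Choose its multiplicities so large that multiplication by $e$ removes the poles in $E$ of $(\lambda-M)^{-1}$, of all $G_j$ and $H_j^{-1}$, and of the finitely many fixed rational matrices used below. Then $\mathcal V_0$ is the sum of the root subspaces for the eigenvalues outside $E$. In this proof, a rational function is called *holomorphic* if it has no poles in $\mathbb C\setminus E$.

For $x\in\mathcal V_0$ put

$$v(x)=\Theta^{-1}Wb(\lambda-M)^{-1}x .$$

Its blocks have the form $v_j(x)=U_j(\lambda-M)^{-1}x$, $j=1,\dots,h$. Since $\Lambda Wb(\lambda-M)^{-1}=b/\lambda$, the function $\mathcal Lv(x)$ is holomorphic. So is $v(Mx)-\lambda v(x)$. Therefore the subspaces

$$\mathcal W_j=\{x\in\mathcal V_0: v_1(x),\dots,v_j(x)\text{ are holomorphic}\}$$

are invariant. From

$$c\,\Theta v(x)=M(\lambda-M)^{-1}x\tag{4.1}$$

and $0\in E$ we get $\mathcal W_h=\{0\}$.

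Let $x\in\mathcal W_{j-1}$. By triangularity, $L_jv_j(x)$ is holomorphic. If the factor is inactive, then $G_j$ is holomorphic and $\mathcal W_j=\mathcal W_{j-1}$.

If the factor is active, then $f_x=H_jv_j(x)$ is holomorphic. Expand

$$e^2U_j^\sharp H_jU_j=\sum_l\Xi_l\lambda^l .$$

This is a finite sum over $l\geq0$, and each $\Xi_l$ is a form. Define the form

$$D_j=\sum_l\ \sum_{r+r'=l-1}(M^*)^r\,\Xi_l\,M^{r'}=\frac1{2\pi\mathrm i}\oint(\lambda-M^*)^{-1}e^2U_j^\sharp H_jU_j(\lambda-M)^{-1}\,d\lambda,$$

where $r,r'\ge0$ and the contour is a large circle.

For $x,y\in\mathcal W_{j-1}$, the integrand of $y^*D_jx$ has no poles in $E$ and equals $e^2f_y^\sharp H_j^{-1}f_x$. Let $\lambda_i$ and $R_i\geq0$ be the poles and residues from Lemma 3.6. Then

$$y^*D_jx=\sum_ie(\lambda_i)^2\,f_y(\lambda_i)^*R_i\,f_x(\lambda_i).\tag{4.2}$$

This expression is positive semidefinite. The vector $R_if_x(\lambda_i)$ is the residue of $v_j(x)$ at $\lambda_i$, so $x^*D_jx=0$ exactly when $x\in\mathcal W_j$. Replacing $x$ by $Mx$ multiplies this residue by the real number $\lambda_i$, which gives the symmetry. Omitting the inactive indices yields statement 2, with $k$ the number of active factors.

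Finally, $\det L_j$ depends on $X$ for an active factor, since it has a zero and equals $1$ at $X=0$. Padding with zeros shows that this persists in all larger dimensions. In $\mathbb F[X]$, the polynomial $\det(\lambda-M(X))$ is a unit times $\prod_j\det L_j$. By Gauss's lemma, irreducibility of $M$ gives $k\le1$. □

*Remark 4.2.* In [3, 17] a scalar product is found for a given method, and the real spectrum follows. Theorem 4.1 shows that this strategy is complete, provided that exceptional eigenvalues and triangular coupling are admitted and the forms need not be block diagonal. If $k=1$ and both $M$ and the data are real, the coefficients of $D_1$ may be replaced by their real parts.

## 5. Convergence results

In Theorems 5.1 and 5.2, $\|\cdot\|$ is the Euclidean norm and the data are bounded:

$$\|X_a\|\le K\qquad\text{for all letters }a.\tag{5.1}$$

For the classes (2.1) and (2.2), this holds automatically after the change of basis that makes $\hat A=I$ and $\hat C=I$. The norm then corresponds to $(\|u\|_{\hat A}^2+\|p\|_{\hat C}^2)^{1/2}$.

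Constants $C$ may depend on $M$, $\mathcal A$, $K$ and the interval $[\eta_1,\eta_2]$ below. They do not depend on $X$, its dimension, or the iteration number. For $0<\eta_1<\eta_2$ we put

$$\rho=\frac{\sqrt{\eta_2}-\sqrt{\eta_1}}{\sqrt{\eta_2}+\sqrt{\eta_1}} .$$

### 5.1. The general case

**Theorem 5.1.** *Let $M$ have a real spectrum on an admissible class $\mathcal A$. There is an integer $\nu\ge1$ such that, for all $X\in\mathcal A$ satisfying (5.1), we have:*

1. *If $\delta=\operatorname{dist}(\lambda,\sigma(M(X)))>0$, then $\|(\lambda-M(X))^{-1}\|\le C(\delta^{-1}+\delta^{-\nu})$.*
2. *If $\sigma(M(X))\subset[\eta_1,\eta_2]$, then every polynomial $q$ of degree at most $l$, $l\geq1$, satisfies*
$$\|q(M(X))\|\le C\,l^{2\nu}\max_{[\eta_1,\eta_2]}|q|.$$
3. *If in addition $\eta_1>0$, then $l$ Chebyshev steps for a system with matrix $M(X)$ reduce the error by a factor of at most $Cl^{2\nu}\rho^l$. The same bound holds for the residual of GMRES.*

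*Proof.* For large $|\lambda|$, statement 1 follows from the Neumann series. So let $\lambda$ lie in a fixed bounded set. For an active factor,

$$e^2H_j^{-1}=\Pi(\lambda,X)+\sum_i\frac{e(\lambda_i)^2R_i}{\lambda-\lambda_i},$$

where $\Pi$ is a polynomial in $\lambda$. Compare the expansions at infinity. By (F2), the coefficients of $\Pi$ and the sum $\sum_ie(\lambda_i)^2R_i$ are values of fixed block polynomials. In particular,

$$\Bigl\|\sum_ie(\lambda_i)^2R_i\Bigr\|\le C.\tag{5.2}$$

Since $R_i\ge0$ and $\lambda_i\in\sigma(M)$, the Cauchy–Schwarz inequality gives $\|e^2H_j^{-1}\|\le C/\delta$. For an inactive factor, $eG_j$ is a polynomial in $\lambda$, whose coefficients are bounded by (F2). Inverting the triangular matrix $\mathcal L$ and using (2.3), we obtain

$$\|(\lambda-M)^{-1}\|\le C\,|e(\lambda)|^{-r}\delta^{-h}$$

with a fixed integer $r$.

Some circle about $\lambda$ with radius in $[\delta/4,\delta/2]$ has distance at least $\delta/(8|E|+8)$ from $E$. On this circle the last bound is at most $C\delta^{-\nu}$, with $\nu=h+r\deg e$. The resolvent is analytic inside the circle, so the maximum principle proves statement 1.

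For statement 2, apply Cauchy's formula on the Bernstein ellipse of $[\eta_1,\eta_2]$ with parameter $1+1/l$. On this ellipse $|q|\le3\max_{[\eta_1,\eta_2]}|q|$, and $\delta^{-1}\le Cl^2$. Statement 3 follows by taking the scaled Chebyshev polynomial. □

### 5.2. The irreducible case

For a fixed real polynomial $\tilde e$ with $\tilde e(0)=1$, a *sweep* is the polynomial iteration that multiplies the error by $\tilde e(M)$.

**Theorem 5.2.** *Let $M$ be irreducible and have a real spectrum on an admissible class $\mathcal A$. There are a form $D$ and a real polynomial $\tilde e$, with $\tilde e(0)=1$, such that for all $X\in\mathcal A$ with $\sigma(M(X))\subset[\eta_1,\eta_2]\subset(0,\infty)$ we have:*

1. *After one sweep, the error lies in an invariant subspace on which $D$ is a scalar product and $M$ is symmetric and positive definite. Thus the conjugate gradient method applies, with a fixed number of building block applications per step.*
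2. *Under (5.1), one sweep, $l$ conjugate gradient steps and a second sweep reduce the norm of the error by a factor of at most $C\rho^l$.*

*Proof.* We use the construction in Theorem 4.1. Take for $\tilde e$ a power of $e$, to be fixed below, with all factors $\lambda$ removed and normalized at $0$. Since $M$ is invertible, $\operatorname{range}\tilde e(M)=\mathcal V_0$. If $k=0$, the first sweep solves the system. Otherwise let $j$ be the active index and put $D=D_j$. This gives statement 1.

All other factors are inactive. For $x\in\mathcal V_0$, forward substitution in $\mathcal Lv(x)$ therefore gives

$$c\,\Theta v(x)=e^{-r}\Psi(\lambda,X)\,v_j(x)+\text{a function without poles outside }E .$$

Here $r$ is fixed, and $\Psi$ is a fixed polynomial in $\lambda$ with block polynomial coefficients. Multiply by $e^{r+2}$ and sum the residues outside $E$. By (4.1),

$$Me(M)^{r+2}x=\sum_i\Psi(\lambda_i,X)\,e(\lambda_i)^2R_if_x(\lambda_i).$$

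Expand $\Psi$ in powers of $\lambda$ and apply the Cauchy–Schwarz inequality to each term. With (4.2) and (5.2), this yields $\|Me(M)^{r+2}x\|\le C\|x\|_D$.

Form $\tilde e$ from $e^{r+2}$. Since $\|M^{-1}\|\le C$ by Theorem 5.1, we obtain

$$\|\tilde e(M)x\|\le C\|x\|_D,\qquad \|x\|_D\le C\|x\|\qquad\text{on }\mathcal V_0 .$$

Statement 2 now follows from the standard conjugate gradient estimate. □

### 5.3. A finite test

The hypothesis of these theorems concerns problems of all sizes. For the saddle point classes, a compression argument of the kind used in [8] reduces it to bounded size.

**Theorem 5.3.** *Let $\mathcal A$ be the class (2.1) or (2.2), and let $M$ be a method. Every eigenvalue of $M$ that occurs on $\mathcal A$ occurs for a datum with $m\le n\le N_M$.*

*Proof.* Normalize the datum as in the verification of (A3), and let $Mx=\lambda x$ with $x\neq0$. Let $V'\subset\mathbb C^n$ and $V_p\subset\mathbb C^m$ be the spans of those blocks of $z=Wbx$ that lie in the respective space. Put $V_u=V'+B^*V_p$, so that $\dim V_u\le N_M$.

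Compress all matrices orthogonally to $V_u$ and $V_p$. The Hermitian blocks keep their bounds. So does $BB^*$, because $B^*V_p\subset V_u$. The equations $z=T^0(X)z+bx$ and $cz=\lambda x$ remain valid. □

If the constants and the coefficients of $M$ are algebraic numbers, the reality of the spectrum on (2.1) or (2.2) is therefore decidable by real quantifier elimination.

## 6. Examples

### 6.1. The known special cases

Let $M=\hat{\mathcal K}^{-1}\mathcal K$, and let $\mathcal D$ be the block diagonal matrix of Theorem 4.1, 5.1 or 5.2 of [17]. It contains $\hat A$ and $\hat C$, so it is not a form in our sense. But $\mathcal DM$ is a form.

For the inexact Uzawa algorithm, $\mathcal D=\operatorname{diag}(A-\hat A,\hat C)$ and

$$\mathcal DM=\begin{pmatrix}A\hat A^{-1}-I&0\\B\hat A^{-1}&-I\end{pmatrix}\mathcal K .$$

For the symmetric preconditioners, $\mathcal DM=\pm(\mathcal K\hat{\mathcal K}^{-1}\mathcal K-\mathcal K)$. In all three cases, Theorem 4.1 holds with $k=1$ and $e=1$.

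### 6.2. A nontrivial correction of signs

Consider the inexact Uzawa algorithm on (2.1), with

$$\alpha_1<1<\alpha_2,\qquad\gamma_2<1,\qquad\alpha_1(1+\gamma_2)^2\ge4\gamma_2 .$$

For related conditions that ensure real eigenvalues, see [2, 11]. Here $\mathcal D$ may be indefinite.

Normalize $\hat A=I$ and $\hat C=I$. Then $M-I=\mathcal N\mathcal D$, where

$$\mathcal N=\begin{pmatrix}I&B^*\\B&BB^*-I\end{pmatrix},\qquad\mathcal N^{-1}=\begin{pmatrix}I-B^*B&B^*\\B&-I\end{pmatrix}.$$

With $\zeta=\alpha_1(1+\gamma_2)/2\in(0,1)$ we have

$$\mathcal D(M-I)(M-\zeta)=(M-I)^*\bigl[\mathcal D+(1-\zeta)\mathcal N^{-1}\bigr](M-I).$$

The matrix in brackets has lower right block $\zeta I$. The corresponding Schur complement is

$$A-\zeta I-\frac{1-\zeta}{\zeta}B^*B>\Bigl(1-\frac\zeta{\alpha_1}-\frac{(1-\zeta)\gamma_2}\zeta\Bigr)A\ge0 .$$

Hence the form $D=\mathcal DM^2(M-I)(M-\zeta)$ symmetrizes $M$ and is positive semidefinite, with null space $\ker(M-I)$. Theorem 4.1 holds with $k=1$ and $e=(\lambda-1)^2$. The factor $(\lambda-1)(\lambda-\zeta)$ plays the role of $s$ in Lemma 3.6.

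### 6.3. Triangular coupling cannot be omitted

The method

$$M=\begin{pmatrix}\hat A^{-1}A&\hat A^{-1}B^*\\0&\hat C^{-1}B\hat A^{-1}B^*\end{pmatrix}$$

has a positive spectrum on (2.2). Suppose that the intervals $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ overlap. The scalar data with $\hat A=\hat C=1$ and $A=B^2$ then give Jordan blocks for a continuum of eigenvalues. So Theorem 4.1 does not hold with $k\le1$ for this method.

**Concluding remarks.** For the methods considered here, an eigenvalue analysis that is valid on a whole admissible class and yields a positive interval already implies a convergence estimate in norm for bounded data. For irreducible methods it also guarantees a computable scalar product for conjugate gradients. The forms may depend on the constants that define the class, as Subsection 6.2 shows. We have not estimated their degrees or the constants $C$ and $\nu$, so the cheapest scalar product for a given method must still be found separately.
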